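# Entropy and Regret in the Newsvendor Model with Arbitrary Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A newsvendor with partial demand information often selects one consistent distribution and orders as if it were true. Perakis and Roels (2008) observed in examples that this comes close to the minimax regret when the selected distribution maximizes entropy. We prove a guarantee of this kind for an arbitrary set of candidate distributions with finite means. If the selected candidate has a density and entropy deficit $H$, its maximum regret exceeds $K$ times the minimax regret on at most a fraction $16\sqrt{(H+2)/K}$ of the profit margins. On a known bounded range, maximum entropy attains the best worst-case guarantee of any rule that selects a candidate, up to a constant factor. When regrets are averaged uniformly over margins, every candidate is within a factor of 12.5.

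We also treat concave problems with $d$ decisions, a compact convex feasible set, and linear costs. Let the unit costs be uniform on a cube whose side bounds the ambiguity in marginal revenue. Then, with probability 0.9, the solution for any given candidate either is within a factor $O(d^2\log(2/\varepsilon))$ of the minimax regret or has regret at most $\varepsilon$ times the trivial bound. A factor of order $d\log(1/\varepsilon)$ can be necessary.

*Subject classifications:* newsvendor model; minimax regret; entropy; value of information; smoothed analysis.

## 1. Introduction

Inventory models take a demand distribution as input, whereas planners usually know only a few of its features. The common response is to fit one distribution to those features and optimize against it. The fitted distribution is easy to communicate, and it can be reused whenever prices change. But how much is lost by ignoring all the other distributions that fit equally well?

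Naddor (1978) and Fortuin (1980) found numerically that the choice among standard families matters little once the mean and variance are fixed. Perakis and Roels (2008) asked whether this insensitivity extends to other distributions and other kinds of information, and with what guarantee. As a benchmark they computed the minimax regret (Savage 1951) under several moment and shape assumptions. In their comparisons, the distributions that maximize entropy (Jaynes 1957) were generally the robust ones. They also pointed out that entropy ignores the costs and comes with no performance guarantee.

In this paper, we supply such a guarantee. The information may be of any kind: moments, shape, a neighborhood of an estimate, or a list of expert forecasts. The main idea is to use the fact that one selected distribution serves all profit margins. It can be a very poor choice at a particular margin. We show that it can be a poor choice at many margins only if its entropy is low.

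Later work on entropy in the newsvendor model includes the simulations of Andersson et al. (2013) and the data-driven updating method of Saghafian and Tomlin (2016). Grünwald and Dawid (2004) show that maximum entropy is minimax under logarithmic loss, and that other losses lead to other, loss-dependent entropies. Aigner et al. (2026) give instance-by-instance bounds on the gain from replacing a nominal decision by a maximin one. Cristi et al. (2026) show that even knowing all moments does not secure a positive fraction of the full-information profit. Our benchmark is instead the best decision available with the same information. To our knowledge, no earlier result bounds the ratio to this benchmark in terms of entropy.

The closest guarantees come from combinatorial optimization. Optimizing for the midpoint scenario is within a factor of 2 of the minimax regret for interval data (Kasperski and Zieliński 2006), and the same holds for the center of a symmetric set (Conde 2012). For $N$ scenarios, the average gives a factor of $N$ (see Aissi et al. 2009). These results hold at every cost vector, but they need a central scenario and a structured set. Ours hold for an arbitrary member of an arbitrary set, but they need concave profits and exclude some costs. In this respect they follow smoothed analysis (Spielman and Teng 2004) and the average-case loss bounds of Gancarova and Todd (2012).

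Our contributions are the following.

(1) We bound the fraction of margins at which a candidate with a density is far from the minimax regret, in terms of its entropy alone (Theorem 1). On a bounded range, no rule for selecting a candidate improves this bound in the worst case by more than a constant factor (Theorem 2).

(2) We give stronger bounds when the selected distribution is log-concave, or when the information concerns the support and $n$ expectations (Theorems 3 and 4).

(3) We determine the average minimax regret of every information set up to a universal constant, and show that every candidate attains it up to a factor of 12.5 (Theorem 5).

(4) We prove an insensitivity result for concave problems on compact convex sets with randomly perturbed linear costs. Its loss is at most quadratic in the number of decisions, and at least linear in the worst case (Theorems 6 and 7).

Section 2 describes the model, and §3 presents the method. Section 4 derives the single-product guarantees, §5 treats the value of information, and §6 treats several products. Section 7 concludes. All proofs are in the appendix.

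## 2. Selecting a Distribution Under Partial Information

### 2.1. The Newsvendor Model

With costs normalized as in Perakis and Roels (2008), ordering $y$ under the demand distribution $G$ earns $E_G[\min\{y,D\}]-\beta y$, up to a term that does not depend on $y$. We call $\tau=1-\beta\in(0,1)$ the *margin*. An optimal order is the quantile $q_G(\tau)=\min\{x:G(x)\ge\tau\}$. The profit lost by ordering $y$ instead is

$$
\begin{aligned}
R_G(y,\tau)&=\int_{-\infty}^y (G(x)-\tau)^+dx+\int_y^\infty(\tau-G(x))^+dx\\
&=\int_0^\tau (q_G(u)-y)^+du+\int_\tau^1 (y-q_G(u))^+du .
\end{aligned}\tag{1}
$$

We allow real demands and orders, so that the normal distribution is covered. When demand is nonnegative, requiring $y\ge0$ changes nothing.

### 2.2. The Minimax Regret Benchmark

The information is a nonempty set $\mathcal D$ of distributions with finite means, called *candidates*. It need not be convex or closed. The maximum regret and the minimax regret are

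$$\rho_\tau(y)=\sup_{G\in\mathcal D}R_G(y,\tau),\qquad \rho^*_\tau=\inf_y\rho_\tau(y).$$

The planner selects one $F\in\mathcal D$, independently of the margin, and orders $q(\tau)=q_F(\tau)$. Writing $|\cdot|$ for Lebesgue measure, we evaluate this choice by

$$P_F(K)=\big|\{\tau\in(0,1):\rho_\tau(q(\tau))>K\rho^*_\tau\}\big|,\qquad K>1 .$$

This is the fraction of margins at which $F$ misses the benchmark by more than a factor of $K$.

The requirement $F\in\mathcal D$ matters. One can read the minimax regret orders themselves as the quantiles of a distribution, but that distribution may contradict the information. For nonnegative demand with known mean $\mu$, the minimax regret order at small $\beta$ is $\mu/(4\beta)$ (Perakis and Roels 2008, Theorem 2). These are the quantiles of a distribution with infinite mean.

### 2.3. Entropy

If $F$ has density $f$, its entropy is $h(F)=-\int f\log f=\int_0^1\log q'(u)\,du$. Otherwise we set $h(F)=-\infty$. Let $\Delta(F)=\min_xE_F|D-x|$ be the mean absolute deviation from the median. The *entropy deficit* of $F$ is

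$$H(F)=\log(2e\Delta(F))-h(F)\ \ge 0 .$$

It is the relative entropy of $F$ from the Laplace distribution with the same median and deviation, and it does not depend on location or scale. It is about 0.05 for the normal, 0.31 for the uniform, and 0.33 for the exponential distribution.

## 3. Methodology

An arbitrary $\mathcal D$ does not lead to a tractable moment problem, so we never compute $\rho^*_\tau$. We use only the fact that $F$ is a candidate, together with the envelopes

$$F_+(x)=\sup_{G\in\mathcal D}G(x),\qquad F_-(x)=\inf_{G\in\mathcal D}G(x).$$

**Proposition 1.** *(a) If $F_+(z)\ge\tau$, then $\rho_\tau(y)\ge(F_+(z)-\tau)(y-z)$ for all $y$. If $F_-(z)\le\tau$, then $\rho_\tau(y)\ge(\tau-F_-(z))(z-y)$ for all $y$.*

*(b) If $x<y$, then*

$$\rho_\tau(y)\le\rho_\tau(x)+(F_+(y)-\tau)(y-x),\qquad \rho_\tau(x)\le\rho_\tau(y)+(\tau-F_-(x))(y-x).$$

Let $E_+$ be the set of margins at which $F$ orders too much, in the sense that $\rho_\tau(q(\tau))>K\rho_\tau(x)$ for some $x<q(\tau)$. Define $E_-$ in the same way with $x>q(\tau)$. Then $P_F(K)\le|E_+|+|E_-|$.

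By (1), replacing $(D,y,\tau)$ with $(-D,-y,1-\tau)$ preserves all regrets. It exchanges $E_+$ and $E_-$ up to countable sets, so it suffices to study $E_+$. For $s<\tau$, put

$$A_s(\tau)=\int_s^\tau(q(u)-q(s))\,du,\qquad A_s'(\tau)=q(\tau)-q(s).$$

**Proposition 2.** *Suppose that $F\in\mathcal D$ has a density, and let $0\le m<|E_+|$. There are finitely many intervals $[s_j,t_j]$ with disjoint interiors, measurable sets $C_j\subset(s_j,t_j)$, and numbers $k_j>0$ such that*

$$0<s_j<t_j\le\frac{1+s_j}2,\qquad \sum_j|C_j|>m,\qquad\sum_j\frac1{k_j}\le\frac8{K-1},$$

*and $A_{s_j}'(\tau)\ge k_jA_{s_j}(\tau)$ for all $\tau\in C_j$.*

The set $\mathcal D$ does not appear in the conclusion. Whatever the information, $F$ can fail at many margins only if its own quantiles grow at a fast exponential rate there. Such growth packs much probability into short intervals of demand, which lowers the entropy.

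## 4. Derivation of Performance Guarantees

**Arbitrary Information.** The first theorem makes this reasoning quantitative.

**Theorem 1.** *For every $\mathcal D$, every $F\in\mathcal D$ with finite entropy, and every $K>1$,*

$$P_F(K)\le16\sqrt{\frac{H(F)+2}{K}} .$$

Thus, at a typical margin, the regret of $F$ is $O(1+H(F))$ times the minimax regret.

Now suppose that the information includes one of three common items. In each case, define $I(F)$ as follows.

- If the range is a known interval of length $B$, let $I(F)=\log B-h(F)$.
- If demand is nonnegative with known mean $\mu$, let $I(F)=\log(e\mu)-h(F)$.
- If the mean and the variance $\sigma^2$ are known, let $I(F)=\log(\sigma\sqrt{2\pi e})-h(F)$.

These are the relative entropies of $F$ from the uniform, exponential, and normal distributions. Any further information is allowed.

**Corollary 1.** *In each of the three cases, every $F\in\mathcal D$ with finite entropy satisfies $P_F(K)\le16\sqrt{(I(F)+3)/K}$. This bound is smallest for a candidate of maximum entropy.*

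**Optimality of Entropy Maximization.** Entropy might have entered the bound only through our method of proof. The next theorem shows that the dependence is real, and that no other choice of candidate avoids it.

**Theorem 2.** *For all $I\ge1$ and $K>1$, there is a convex set $\mathcal D$ of distributions on $[0,1]$ whose maximum entropy member $F_0$ has $I(F_0)\le I$, and for which*

$$P_F(K)\ge\tfrac14\min\{1,\sqrt{I/K}\}\qquad\text{for every }F\in\mathcal D .$$

Consider all information sets on $[0,1]$ whose maximum entropy member is within $I\ge1$ nats of the uniform distribution. By Corollary 1, entropy maximization fails on at most a fraction $\min\{1,32\sqrt{I/K}\}$ of the margins. By Theorem 2, every rule for selecting a candidate fails on a fraction of the same order for one of these sets. This is a worst-case statement. For a particular $\mathcal D$, another candidate may do better.

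**Log-Concavity.** The maximum entropy distributions used in practice, namely the uniform, exponential, normal, and truncated normal, are log-concave. For these the failure rate decays faster.

**Theorem 3.** *For every $\mathcal D$ and every $F\in\mathcal D$ with a log-concave density, $P_F(K)\le48/(K-1)$.*

**Moments.** When the information consists of a few expectations, no condition on $F$ is needed.

**Theorem 4.** *Let $S\subset\mathbb R$ be a Borel set, let $\phi_1,\dots,\phi_n$ be Borel functions, and let $M\subset\mathbb R^n$. Suppose that $\mathcal D$ consists of all distributions on $S$ with finite mean under which the $\phi_i$ are integrable and $(E\phi_1(D),\dots,E\phi_n(D))\in M$. Then every $F\in\mathcal D$ satisfies*

$$P_F(K)\le 2(n+1)/K .$$

For example, *any* distribution with the right support, mean, and variance has $P_F(K)\le6/K$. This is a rigorous form of the insensitivity reported by Naddor (1978) and Fortuin (1980), and it is not restricted to standard families.

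**Mean and Variance.** The exceptional margins cannot be removed, even in the classical case.

**Proposition 3.** *Let $\mathcal D$ be the set of nonnegative distributions with mean $\mu>0$ and variance $\sigma^2>0$. For every $F\in\mathcal D$, the ratio $\rho_\tau(q(\tau))/\rho_\tau^*$ tends to infinity as $\tau\to1$.*

Robust orders at high margins grow faster than the quantiles of any distribution with finite variance. Das et al. (2021) study the same heavy-tail effect for maximin orders.

## 5. Robust Value of Information

The minimax regret measures the value of learning the demand distribution. Averaged over margins, it is determined up to a constant by the squared width of the band of candidates,

$$W=\int_{-\infty}^\infty(F_+(x)-F_-(x))^2dx\in[0,\infty].$$

**Theorem 5.** *For every $\mathcal D$ and every $F\in\mathcal D$,*

$$\frac W{25}\le\int_0^1\rho_\tau^*\,d\tau\le\int_0^1\rho_\tau(q(\tau))\,d\tau\le\frac W2 .$$

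Moment information and shape information can therefore be compared on a single scale, without solving a minimax problem. Moreover, a firm with many such products and evenly spread margins is within a factor of 12.5 of the best total regret bound, whichever candidate it selects. This agrees with Theorem 2, because large ratios can occur only at margins that carry a small share of the total minimax regret.

The last inequality adapts the familiar calculation that links quantile losses to squared differences of distribution functions (e.g., Gneiting and Ranjan 2011). The content of the theorem is the first inequality.

## 6. Several Products

Let the decision $y$ belong to a nonempty compact convex set $Y\subset\mathbb R^d$. Under candidate $G$, the profit is $U_G(y)-c\cdot y$, where $U_G$ is concave and continuous on $Y$. This covers multiproduct newsvendors with capacity constraints, assemble-to-order systems, and other two-stage models with concave recourse.

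Define the maximum regret $\rho_c(y)$ and the minimax regret $\rho_c^*$ as before. Let $y_F(c)$ be a measurable choice of optimal decision under $F\in\mathcal D$. We assume that marginal revenues are ambiguous by at most $\delta>0$:

$$U_G-U_F\ \text{ is $\delta$-Lipschitz on $Y$ in the $\ell_1$ norm, for every }G\in\mathcal D. \tag{2}$$

If $L$ is the $\ell_1$ diameter of $Y$, then (2) gives the trivial bound $\rho_c(y_F(c))\le\delta L$.

**Theorem 6.** *There is a universal constant $C$ such that the following holds. Assume (2), and let $c$ be uniform on any axis-parallel cube of side $\delta$. For all $K\ge1$, $\lambda>0$, and $\varepsilon\in(0,1)$,*

$$\Pr\{\rho_c(y_F(c))\ge\lambda\ \text{ and }\ \rho_c^*\le\lambda/K\}\le\frac{Cd^2}K, \tag{3}$$

$$\Pr\big\{\rho_c(y_F(c))>\max\{K\rho_c^*,\ \varepsilon\delta L\}\big\}\le\frac{Cd^2\log(2/\varepsilon)}K . \tag{4}$$

The bounds do not depend on the number of candidates, the shape of $\mathcal D$, or the number of random demands. The candidate $F$ is arbitrary and need not be central in any sense. Solving one ordinary stochastic program thus approximates the minimax regret at most cost vectors, in the sense of (4). The constant $C$ given by our proof is very large.

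Both the dimension and the logarithm must appear in (4).

**Theorem 7.** *For every $d\ge1$ and $\varepsilon\in(0,1/4)$, there is an instance of Theorem 6 with two candidates in which*

$$\Pr\Big\{\rho_c(y_F(c))>\max\Big\{\frac d2\log\Big(\frac1{4\varepsilon}\Big)\rho_c^*,\ \varepsilon\delta L\Big\}\Big\}>\frac13 .$$

## 7. Conclusions

Selecting a single consistent distribution has a regret guarantee under arbitrary partial information. At a typical margin, the loss relative to the minimax regret is controlled by the entropy of the selected distribution. On a bounded range, maximum entropy achieves the best worst-case order. On average over margins, or when the information consists of a few expectations, every consistent distribution has a guarantee.

These results do not certify a margin fixed in advance. Proposition 3 shows that solving the minimax problem remains worthwhile at very high service levels. We have also not optimized the constants, and those of Theorems 1 and 6 are too large for numerical use. Two questions remain open: whether $d^2$ can be replaced by $d$ in Theorem 6, and whether its logarithm can be replaced by an entropy.

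## Appendix. Proofs

### Proof of Proposition 1

For $x<y$, we have $R_G(y,\tau)-R_G(x,\tau)=\int_x^y(G-\tau)$. This lies between $(G(x)-\tau)(y-x)$ and $(G(y)-\tau)(y-x)$. Both parts follow by using $R_G\ge0$ and taking suprema over $G$. In (a), the bounds are trivial when their right sides are nonpositive. ∎

### Proof of Proposition 2

The function $\rho_\tau(y)$ is lower semicontinuous in $(y,\tau)$, and it is Lipschitz in $y$ when finite. Hence $x$ may be taken rational in the definition of $E_+$, and $E_+$ is a Borel set. Put

$$a(\tau)=F_+(q(\tau))-\tau\ge0,\qquad M(\tau)=\tau+a(\tau)/2 .$$

Then $M$ is nondecreasing and $M(\tau)\le(1+\tau)/2$.

*Step 1: a pointwise bound.* Fix $\tau\in E_+$ and let $y=q(\tau)$. Choose $x<y$ with $\rho_\tau(y)>Kr$, where $r=\rho_\tau(x)$. Proposition 1(b) gives

$$(K-1)r<a(\tau)(y-x). \tag{5}$$

In particular, $a(\tau)>0$.

Let $s<\tau\le M(s)$, and write $A=A_s(\tau)$ and $A'=y-q(s)$. Because $F$ has a density, $q$ is strictly increasing, so $0<A\le(\tau-s)A'$. Since $F\in\mathcal D$, formula (1) gives

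$$r\ge\int_s^\tau(q(u)-x)\,du=A+(\tau-s)(q(s)-x). \tag{6}$$

If $x\le q(s)$, multiplying (6) by $A'/A$ gives $rA'/A\ge A'+q(s)-x=y-x$.

If $x>q(s)$, note that $F_+(q(s))-\tau=2M(s)-s-\tau\ge\tau-s$. Proposition 1(a) then gives $r\ge(\tau-s)(x-q(s))$. Adding this to (6) yields $2r\ge A$, so $2rA'/A\ge A'\ge y-x$.

In both cases $r>0$ and $y-x\le2rA'/A$. By (5),

$$K-1<2a(\tau)\,A_s'(\tau)/A_s(\tau). \tag{7}$$

*Step 2: covering.* Choose $\eta>0$ and a compact set $C\subset E_+\cap\{a\ge\eta\}$ with $|C|>m$. Define

$$s_1=\min C,\qquad t_j=M(s_j),\qquad s_{j+1}=\min(C\cap[t_j,1)).$$

Each step advances by at least $\eta/2$, so the process ends with some interval $[s_N,t_N]$. Put $t_{N+1}=1$ and $C_j=C\cap(s_j,t_j)$. The sets $C_j$ cover all but finitely many points of $C$.

For $\tau\in C_j$, monotonicity gives $M(\tau)\le t_{j+1}$, so $a(\tau)\le2(t_{j+1}-s_j)$. By (7), the required inequality holds with

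$$k_j=\frac{K-1}{4(t_{j+1}-s_j)} .$$

The intervals $[s_j,t_{j+1})$ with $j$ even are disjoint, and so are those with $j$ odd. Their total length is therefore at most 2, which gives $\sum_j1/k_j\le8/(K-1)$. ∎

### Proof of Theorem 1 and Corollary 1

Write $H=H(F)$. We may assume that $K\ge256(H+2)$, since otherwise the bound exceeds one. After a change of location and scale, $q(1/2)=0$ and $\Delta(F)=1$. Then $H=1+\log2-h(F)$.

Let $\chi(x)=e^x$ for $x\le0$ and $\chi(x)=1+x$ for $x\ge0$. This function is positive, increasing, and convex. Put $\tilde q=\chi\circ q$.

Take the objects of Proposition 2. Write $I_j=[s_j,t_j]$ and $m_j=|C_j|$, and define

$$c_j=\frac{\tilde q(t_j)-\tilde q(s_j)}{|I_j|},\qquad H_j=-\int_{I_j}\log\frac{\tilde q'}{c_j}.$$

*Step 1: failure costs entropy.* We claim that

$$H_j\ge\frac{k_jm_j^2}8-\frac2{\sqrt e}|I_j| . \tag{8}$$

Drop the index $j$, and let $\varphi(v)=v-1-\log v\ge0$. Since $\int_I\tilde q'\le c|I|$, we have $H_j\ge\int_I\varphi(\tilde q'/c)\ge0$. This settles the case $m=0$.

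Otherwise, choose $w\in(s,t)$ with $|C\cap(s,w]|=m/2$. The derivative of $\log A_s$ is nonnegative, and it is at least $k$ on $C$. Hence

$$A_s(w)\le e^{-km/2}A_s(t)\le e^{-km/2}|I|\,(q(t)-q(s)).$$

Let $b=(s+w)/2$ and $J=[s,b]$, so that $|J|\ge m/4$. We have $A_s(w)\ge|J|(q(b)-q(s))$. Together with the convexity of $\chi$, this gives

$$\frac{\tilde q(b)-\tilde q(s)}{\tilde q(t)-\tilde q(s)}\le\frac{q(b)-q(s)}{q(t)-q(s)}\le e^{-km/2}\frac{|I|}{|J|}.$$

So the average of $\tilde q'/c$ over $J$ is at most $e^{-km/2}(|I|/|J|)^2$. By Jensen's inequality,

$$H_j\ge\int_J\Big(-1-\log\frac{\tilde q'}c\Big)\ge|J|\Big(\frac{km}2-1-2\log\frac{|I|}{|J|}\Big).$$

The maximum of $x(1-2\log x)$ on $(0,1]$ is $2/\sqrt e$, and (8) follows.

*Step 2: the total cost is bounded.* Let $\bar q$ be obtained from $\tilde q$ by linear interpolation on each $I_j$, and let $\alpha=\int_{1/2}^1q$. Then

$$\sum_jH_j=\int_0^1\log\bar q'-\int_0^1\log\tilde q',\qquad\int_0^1\log\tilde q'=h(F)+\int_0^{1/2}q=h(F)-1+\alpha .$$

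Since $t_j\le(1+s_j)/2$, we have $\bar q(u)\le\tilde q((1+u)/2)$. Because $\bar q$ is positive and nondecreasing,

$$\int_0^1(1-u)\bar q'(u)\,du\le\int_0^1\bar q\le1+2\alpha .$$

Jensen's inequality and $\int_0^1\log(1-u)\,du=-1$ give $\int_0^1\log\bar q'\le1+\log(1+2\alpha)$. As $\log(1+2\alpha)-\alpha\le\log2-1/2$, we conclude that $\sum_jH_j\le H+1/2$.

*Step 3: conclusion.* Summing (8) gives $\sum_jk_jm_j^2\le8(H+7/4)$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_jm_j\Big)^2\le\frac{64(H+7/4)}{K-1}\le\frac{64(H+2)}K .$$

Thus $|E_+|\le8\sqrt{(H+2)/K}$. Reflection preserves $H$, so the same bound holds for $E_-$. This proves Theorem 1.

In the three cases of Corollary 1, $\Delta(F)$ is at most $B/2$, $\mu$, and $\sigma$, respectively. Each of these bounds gives $H(F)\le I(F)+1$. ∎

### Proof of Theorem 2

Let $k=4K$ and $m=\frac12\min\{1,\sqrt{I/K}\}$. Define $Q$ on $[0,1]$ by

$$Q(0)=0,\qquad Q'(v)=c\min\{1,e^{k(v-m)}\},$$

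where $c\ge1$ is chosen so that $Q(1)=1$. On $(0,m]$ we have $Q'\ge kQ$, and hence $\int_0^vQ\le Q(v)/k$. Choose $\eta\in(0,m/4)$ such that $Q(v-\eta)>Q(v)/2$ for all $v\in[m/4,m]$. Then choose an integer $N\ge3/\eta$.

For $i=1,\dots,N$ and $v\in(0,1]$, let $F_0$ have quantile $(i-1+Q(v))/N$ at $\tau=(i-1+v)/N$. Obtain $F_i$ from $F_0$ by moving all the mass of $((i-1)/N,i/N]$ to the point $(i-1)/N$. Let $\mathcal D$ be the convex hull of $F_0,\dots,F_N$.

Only $F_0$ has a density, so it maximizes the entropy. Moreover, $I(F_0)=-\int_0^1\log Q'\le km^2/2\le I$.

Consider a member of $\mathcal D$ that puts weight $\alpha$ on $F_i$. Its quantile at $\tau=(i-1+v)/N$ lies between

$$\frac{i-1+Q((v-\alpha)^+)}N\qquad\text{and}\qquad\frac{i-1+Q(v)}N .$$

By (1), ordering $(i-1)/N$ has regret at most $N^{-2}\int_0^vQ$ under every member. Hence $\rho^*_\tau\le Q(v)/(kN^2)$ for $v\le m$.

Now fix $F\in\mathcal D$. It puts weight at most $\eta$ on $F_i$ for at least $2N/3$ indices $i$. For such an $i$ and for $v\in[m/4,m]$, formula (1) gives

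$$R_{F_i}(q(\tau),\tau)\ge\frac{(1-v)Q(v-\eta)}{N^2}>\frac{Q(v)}{4N^2}\ge K\rho_\tau^* .$$

Therefore $P_F(K)\ge\frac23\cdot\frac{3m}4=m/2$. ∎

### Proof of Theorem 3

A log-concave density has an increasing failure rate (Bagnoli and Bergstrom 2005). Equivalently, $(1-u)q'(u)$ is nonincreasing. Thus $q'(u_2)\le2q'(u_1)$ whenever $s\le u_1<u_2\le(1+s)/2$. For $s<\tau\le(1+s)/2$ and $x\in[0,1]$, it follows that

$$q(s+x(\tau-s))-q(s)\ge\frac x{2-x}\,(q(\tau)-q(s)).$$

Since $\int_0^1x/(2-x)\,dx=2\log2-1>1/3$, we obtain $A_s(\tau)\ge(\tau-s)A_s'(\tau)/3$.

In Proposition 2, this forces $C_j\subset(s_j,s_j+3/k_j]$. Hence $|E_+|\le24/(K-1)$. Reflection preserves log-concavity and gives the same bound for $E_-$. ∎

### Proof of Theorem 4

We may assume that $K>2$. Put $\eta=1/K$. Call $\tau\in[\eta,1-\eta]$ *covered* if, with $y=q(\tau)$, there are $G_1,G_2\in\mathcal D$ such that $G_1(y)\ge\tau+\eta$ and $G_2(y-)\le\tau-\eta$.

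At a covered margin, (1) gives $\rho_\tau(x)\ge\eta|x-y|$ for all $x$. Proposition 1(b) then gives

$$\rho_\tau(y)\le\rho_\tau(x)+(1-\eta)|x-y|\le K\rho_\tau(x).$$

So covered margins do not contribute to $P_F(K)$.

Take $n+1$ margins $\tau_0,\dots,\tau_n\in[\eta,1-\eta]$ at mutual distances of at least $2\eta$. We show by the usual linear dependence argument that one of them is covered. Let

$$\psi_i=\mathbf 1_{(\tau_i-\eta,\tau_i]}-\mathbf 1_{(\tau_i,\tau_i+\eta]} .$$

There is a nontrivial combination $\psi=\sum_ic_i\psi_i$ such that $\int_0^1\phi_l(q(u))\psi(u)\,du=0$ for $l=1,\dots,n$. Scale it so that all $|c_i|\le1$ and $c_{i_0}=1$ for some $i_0$.

Both $1+\psi$ and $1-\psi$ are bounded probability densities on $(0,1)$. Their images under $q$ lie on $S$, have finite means, and have the same $n$ expectations as $F$. They therefore belong to $\mathcal D$, and they cover $\tau_{i_0}$.

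Each translate of $2\eta\mathbb Z$ thus contains at most $n$ margins in $[\eta,1-\eta]$ that contribute to $P_F(K)$. These margins have measure at most $2n\eta$. The two end intervals add at most $2\eta$. ∎

### Proof of Proposition 3

Let $\beta=1-\tau$ and $x=\mu+\sigma/\sqrt\beta$. For every $G\in\mathcal D$, formula (1) and the inequality $(D-x)^+\le(D-\mu)^2/(4(x-\mu))$ give

$$R_G(x,\tau)\le E_G(D-x)^++\beta x\le(\mu+2\sigma)\sqrt\beta .$$

Fix $\eta\in(0,1)$ and let $t=\eta\sigma/\sqrt\beta$. Consider the distribution with mass $\beta/(\beta+\eta^2)$ at $\mu+t$ and the remaining mass at $\mu-\sigma^2/t$. It belongs to $\mathcal D$ when $\beta$ is small.

Since $\beta q(\tau)^2\le\int_\tau^1q^2\to0$, we have $q(\tau)=o(t)$. Proposition 1(a), applied at points increasing to $\mu+t$, gives

$$\rho_\tau(q(\tau))\ge\Big(\frac\beta{\beta+\eta^2}-\beta\Big)(\mu+t-q(\tau))=(1+o(1))\Big(\frac1\eta-\eta\Big)\sigma\sqrt\beta .$$

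Because $\eta$ is arbitrary, the ratio tends to infinity. ∎

### Proof of Theorem 5

We have $x<q(\tau)$ exactly when $F(x)<\tau$. By (1),

$$\rho_\tau(q(\tau))\le\int\Big[\mathbf 1_{\{F(x)<\tau\}}(F_+(x)-\tau)^++\mathbf 1_{\{F(x)\ge\tau\}}(\tau-F_-(x))^+\Big]dx .$$

Integrating over $\tau$ gives $\frac12\int[(F_+-F)^2+(F-F_-)^2]\le W/2$.

For the lower bound, put $b=F_+-F_-$. Let $Z_\tau$ be the set of $x$ such that $b(x)>0$ and

$$0.3\,b(x)\le\tau-F_-(x)\le0.7\,b(x).$$

Take $z_1<z_2$ in $Z_\tau$, and let $a_1=F_+(z_1)-\tau$ and $a_2=\tau-F_-(z_2)$. By Proposition 1(a),

$$\rho^*_\tau\ge\min_y\max\{a_1(y-z_1),\,a_2(z_2-y)\}=(z_2-z_1)\frac{a_1a_2}{a_1+a_2}.$$

For every $x\in Z_\tau\cap[z_1,z_2]$, monotonicity of the envelopes gives

$$a_1\ge\tfrac37(\tau-F_-(z_1))\ge\tfrac37(\tau-F_-(x)),\qquad a_2\ge\tfrac37(F_+(z_2)-\tau)\ge\tfrac37(F_+(x)-\tau).$$

The quantity $a_1a_2/(a_1+a_2)$ increases in both arguments. Letting $z_1$ and $z_2$ approach the ends of $Z_\tau$, we obtain

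$$\rho_\tau^*\ge\frac37\int_{Z_\tau}\frac{(\tau-F_-(x))(F_+(x)-\tau)}{b(x)}\,dx .$$

Integrating over $\tau$ gives $\int_0^1\rho^*_\tau\,d\tau\ge\frac37W\int_{0.3}^{0.7}s(1-s)\,ds\ge W/25$. ∎

### Proof of Theorem 6

The plan is to move each bad cost vector a short distance in a random direction, and to show that the moved vectors cannot pile up. This follows the idea that points moved part of the way along a monotone map do not collide (McCann 1997). Here the directions come from different candidates and do not form a monotone map. Randomizing them compensates for this.

*Notation.* Put $\theta=-c$, which is uniform on a cube $\Omega$ of side $\delta$. Let $\Omega'$ be the concentric cube of side $3\delta$. Write

$$\Phi_G=-U_G,\qquad V_G(\theta)=\max_{u\in Y}[\theta\cdot u-\Phi_G(u)],\qquad R_G(u,\theta)=\Phi_G(u)-\theta\cdot u+V_G(\theta),$$

and let $\rho(u,\theta)=\sup_GR_G(u,\theta)$. This function is convex in $u$ and, by (2), jointly continuous.

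Let $x=x(\theta)$ be the least-norm minimizer of $\rho(\cdot,\theta)$, let $r=r(\theta)$ be the minimum value, and let $y=y(\theta)$ be the decision under $F$. Primes refer to a second vector $\theta'$. For $\lambda,\eta>0$, define

$$\mathcal B=\{\theta\in\Omega:\rho(y,\theta)\ge3\lambda,\ r\le\eta\}.$$

After rescaling $\lambda$, inequality (3) is the statement

$$|\mathcal B|\le Cd^2\delta^d\eta/\lambda .$$

We may assume that $\eta\le\lambda/d^2$. Put $T=\lambda/d$.

*Step 1: a convex penalty.* For $\theta\in\mathcal B$ and $p\in\Omega'$, let

$$f_\theta(p)=r+\max_{u\in Y}\big[(p-\theta)\cdot(u-x)-\rho(u,\theta)\big].$$

This function is convex in $p$. It is nonnegative, as one sees by taking $u=x$, and it vanishes at $p=\theta$.

For $\theta,\theta'\in\mathcal B$ and every $G$,

$$V_G(\theta')\ge\theta'\cdot x-\Phi_G(x)\ge V_G(\theta)-r+(\theta'-\theta)\cdot x .$$

Hence $\rho(u,\theta')\ge\rho(u,\theta)-r+(\theta'-\theta)\cdot(x-u)$. Substituting this into the definition of $f_{\theta'}$ gives

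$$f_{\theta'}(p)\le f_\theta(p)+\eta+(p-\theta')\cdot(x-x'). \tag{9}$$

By (2) and the optimality of $y$ under $F$, we have $\rho(u,\theta)\ge\rho(y,\theta)-\delta\|u-y\|_1$ on $Y$. The minimax theorem then provides a vector $a$ with $\|a\|_\infty\le\delta$ such that $\rho(u,\theta)\ge\rho(y,\theta)+a\cdot(u-y)$ on $Y$. The point $p_0=\theta+a$ lies in $\Omega'$ and satisfies

$$(p_0-\theta)\cdot(y-x)-f_\theta(p_0)=\rho(y,\theta)-r\ge2\lambda . \tag{10}$$

*Step 2: a random direction.* For $z$ on the segment from $x$ to $y$, put

$$\ell(p)=(p-\theta)\cdot(z-x),\qquad S_\theta=\ell-f_\theta,\qquad\gamma=\max_{\Omega'}S_\theta\ge0 .$$

Draw $p\in\Omega'$ from the log-concave density $k_\theta=e^{S_\theta/T}/Z_\theta$, where $Z_\theta$ is the normalizing constant. Then

$$E[\gamma-S_\theta(p)]\le dT=\lambda .$$

This is a standard annealing estimate (cf. Kalai and Vempala 2006). To verify it, let $\varphi=(\gamma-S_\theta)/T$, which is convex and vanishes at some $p^*$. Shrinking $\Omega'$ toward $p^*$ by a factor $b\ge1$ gives $\int e^{-b\varphi}\ge b^{-d}\int e^{-\varphi}$. Differentiating at $b=1$ gives $E\varphi\le d$.

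The estimate can be rewritten as

$$E\ell\ge\gamma+Ef_\theta-\lambda . \tag{11}$$

At $z=x$ we have $\ell=0$. At $z=y$, (10) and (11) give $E\ell\ge\lambda$. By continuity, there is a first point $z=z(\theta)$ on the segment at which $E\ell^2=\lambda^2$. We use this point from now on. By (11),

$$\gamma+Ef_\theta\le2\lambda .$$

Since $R_F(\cdot,\theta)$ is convex and vanishes at $y$, we also have

$$R_F(x,\theta)\le\eta,\qquad R_F(z,\theta)\le\eta . \tag{12}$$

Call $p$ *good for* $\theta$ if $\lambda/8\le|\ell(p)|\le3\lambda$ and $f_\theta(p)\le16\lambda$. We claim that $p$ is good with probability at least $1/4$. By Markov's inequality, $\Pr\{|\ell|>3\lambda\}\le1/9$ and $\Pr\{f_\theta>16\lambda\}\le1/8$. It remains to show that $\Pr\{|\ell|<\lambda/8\}\le1/2$.

The variable $\ell$ has a log-concave density. A log-concave density on the line with standard deviation $\sigma$ is bounded by $1/\sigma$ (Lovász and Vempala 2007, Lemma 5.5). This gives the required bound if $\sigma\ge\lambda/2$. If $\sigma<\lambda/2$, then $|E\ell|\ge\sqrt3\lambda/2$, and Chebyshev's inequality gives it.

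*Step 3: a common majorant.* Let $t_0=1/(4d)$ and $J=[t_0,t_0(1+1/d)]$. Then $|J|=1/(4d^2)$, and $t\le1/(2d)$ on $J$.

Fix $m\in\mathbb R^d$. Call $(p,t)\in\Omega'\times J$ *admissible* if the point $\theta=m-t(p-m)$ lies in $\mathcal B$ and $p$ is good for $\theta$. Consider two admissible pairs $(p,t)$ and $(p',t')$, and let $v=p-m$ and $v'=p'-m$. Then

$$p-\theta=(1+t)v,\qquad p-\theta'=v+t'v' .$$

In particular, $\lambda/12\le|v\cdot(z-x)|\le3\lambda$, and likewise for the second pair.

Put $\alpha=v\cdot(x'-x)$ and $\alpha'=v'\cdot(x-x')$. Since $f_{\theta'}\ge0$, inequality (9) gives $\alpha-t'\alpha'\le17\lambda$. By symmetry, $\alpha'-t\alpha\le17\lambda$. As $t,t'\le1/2$, it follows that $\max\{\alpha,\alpha'\}\le34\lambda$. Hence

$$v'\cdot(z'-x)=v'\cdot(z'-x')-\alpha'\ge-37\lambda .$$

Using (9) again,

$$
\begin{aligned}
S_{\theta'}(p)-S_\theta(p)&\ge(v+t'v')\cdot(z'-x)-(1+t)\,v\cdot(z-x)-\eta\\
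&=v\cdot(z'-z)+t'\,v'\cdot(z'-x)-t\,v\cdot(z-x)-\eta\\
&\ge v\cdot(z'-z)-21T .
\end{aligned}\tag{13}
$$

Because $S_{\theta'}\le2\lambda$ and $S_\theta(p)\ge-19\lambda$, this also shows that

$$v\cdot(z'-z)\le42\lambda . \tag{14}$$

Let $\Psi=\Phi_F(z)-m\cdot z$, and define $\Psi'$ likewise. By (12),

$$\Psi-\Psi'\le\eta+t\,v\cdot(z'-z). \tag{15}$$

With (14) and symmetry, this gives $|\Psi-\Psi'|\le22T$. We also have $|1/t-1/t_0|\le4$ and $\eta/t\le4T$. Therefore (15) implies

$$v\cdot(z'-z)\ge(\Psi-\Psi')/t_0-92T .$$

Substituting into (13), we obtain

$$\log\frac{k_\theta(p)}{k_{\theta'}(p)}\le113+\Big[\frac{\Psi'}{t_0T}+\log Z_{\theta'}\Big]-\Big[\frac{\Psi}{t_0T}+\log Z_\theta\Big].$$

The bracket is bounded below over admissible pairs, by compactness of $Y$ and $\Omega'$. Choose $(p',t')$ within 1 of its infimum. We conclude that, for each $m$, there is a single probability density $\pi_m$ on $\Omega'$ such that

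$$k_\theta(p)\le e^{114}\pi_m(p)\qquad\text{for every admissible }(p,t). \tag{16}$$

*Step 4: few step lengths are admissible.* Now fix both $m$ and $p$. Suppose that $(p,t)$ and $(p,t')$ are admissible, with $t'-t\ge48\eta/\lambda$. For $u\in\{x,z\}$ and $u'\in\{x',z'\}$, adding the near-optimality conditions (12) at $\theta$ and $\theta'$ gives

$$(\theta-\theta')\cdot(u'-u)\le2\eta .$$

Since $\theta-\theta'=(t'-t)v$, we have $v\cdot(u'-u)\le\lambda/24$.

Let $b(t)=\max\{v\cdot x,v\cdot z\}$. Because $|v\cdot(z-x)|\ge\lambda/12$, it follows that $b(t')\le b(t)-\lambda/24$. On the other hand, by (14) and the bound $|v\cdot(z-x)|\le3\lambda$, all values of $b$ lie in an interval of length $45\lambda$.

So at most 1081 admissible values of $t$ can be at mutual distances of at least $48\eta/\lambda$. The admissible values of $t$ therefore have measure at most $C_1\eta/\lambda$, where $C_1=48\cdot1081$.

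*Step 5: counting.* By Step 2,

$$\frac{|\mathcal B||J|}4\le\int_J\int_{\Omega'}\int_{\mathcal B}\mathbf 1\{p\text{ good for }\theta\}\,k_\theta(p)\,d\theta\,dp\,dt .$$

Substitute $\theta=(1+t)m-tp$. The Jacobian is $(1+t)^d\le\sqrt e$. The point $m$ ranges within a fixed cube of side $\delta(1+1/d)$, whose volume is at most $e\delta^d$. For each $m$, by (16) and Step 4, the integral over $(p,t)$ is at most $e^{114}C_1\eta/\lambda$. Since $|J|=1/(4d^2)$, this proves (3).

For (4), we may assume that $K\ge2$ and $L>0$. Recall that $\rho_c(y_F(c))\le\delta L$. On the event in (4), this regret lies in one of the $\lceil\log_2(1/\varepsilon)\rceil$ intervals $(\lambda_j,2\lambda_j]$, where $\lambda_j=2^j\varepsilon\delta L$ and $j\ge0$. In that case $\rho_c^*\le\lambda_j/(K/2)$. Apply (3) to each $\lambda_j$ and add the bounds. ∎

### Proof of Theorem 7

Consider one product with $d$ suppliers. Let

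$$Y=\Big\{y\ge0:\sum_iy_i\le1\Big\},\qquad U_G(y)=E_G\min\Big\{\sum_iy_i,D\Big\},$$

and let $c$ be uniform on $[0,1]^d$. Then (2) holds with $\delta=1$, and $L\le2$. Optimal decisions use only the cheapest supplier, whose cost is $\beta=\min_ic_i$.

Let $k=\log(1/(4\varepsilon))$ and $w(\beta)=\min\{1,e^{k(d\beta-1)}\}$. The candidates are the unit mass at 1 and the distribution $F$ with $q(1-\beta)=1-w(\beta)$.

The event $0<\beta<1/(2d)$ has probability at least $1-e^{-1/2}>1/3$. On this event, the decision under $F$ buys $1-w(\beta)$ units. Its regret under the unit mass is

$$(1-\beta)w(\beta)\ge w(\beta)/2>2\varepsilon\ge\varepsilon\delta L .$$

Buying one unit from the cheapest supplier has no regret under the unit mass. By (1), its regret under $F$ is $\int_0^\beta w<w(\beta)/(kd)$. Hence $\rho_c(y_F(c))>(kd/2)\rho^*_c$. ∎
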